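\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sd}{\mathcal{S}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\uY}{\underline{Y}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\ors}{\mathrm{ORBSDE}}
\newcommand{\urs}{\overline{\mathrm{RBSDE}}}
\newcommand{\cadlag}{c\`adl\`ag}
\DeclareMathOperator*{\essinf}{ess\,inf}

\theoremstyle{plain}
\newtheorem{tw}{Theorem}[section]
\newtheorem{lm}[tw]{Lemma}
\theoremstyle{definition}
\newtheorem*{defin}{Definition}
\newtheorem{rem}[tw]{Remark}

\numberwithin{equation}{section}

\title{Systems of BSDEs with oblique reflection and an upper barrier:
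existence by Perron's method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Topolewski's existence theorem for systems of
backward stochastic differential equations with a \cadlag\ upper barrier
$U$ and oblique reflection from below, described by a continuous increasing
function $H$. The hypotheses are unchanged: a filtration satisfying the
usual conditions, $L^1$ data, a continuous quasi-monotone generator, a
suitably integrable subsolution, and a Mokobodzki-type condition on
$(H(U),U)$. The solution is the infimum of a family of supersolutions. The
proof uses no iteration, no penalization and no earlier result on backward
equations or optimal stopping. It rests on the Doob--Meyer decomposition,
Tanaka's formula and the regularization of supermartingales.
\end{abstract}

\section{Introduction and notation}
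\label{sec1}

This paper is about the solvability of obliquely reflected systems of
backward stochastic differential equations (BSDEs) on a general filtered
probability space. Its purpose is to derive the main theorem of Topolewski
\cite{Top} directly from textbook martingale theory.

Fix $T>0$ and $d\in\N$. The data are a terminal value $\xi$, a generator
$f$, a finite variation process $V$, a barrier $U$ and a function $H$, all
with values in $\R^d$. One looks for a process $Y$ of class D, a local
martingale $M$ and predictable increasing processes $K,A$ such that, for
$j=1,\dots,d$ and $t\in[0,T]$,
\begin{equation}\label{eq.sys}
\begin{cases}
Y^j_t=\xi^j+\int_t^T f^j(r,Y_r)\,dr+\int_t^T d(V^j+K^j-A^j-M^j)_r,\smallskip\\
H^j_t(Y_t)\le Y^j_t\le U^j_t,\smallskip\\
\int_0^T\big(Y^j_{r-}-H^j(Y)_{r-}\big)\,dK^j_r
=\int_0^T\big(U^j_{r-}-Y^j_{r-}\big)\,dA^j_r=0.
\end{cases}
\end{equation}
The model case comes from optimal switching. There
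$H^j_t(y)=\max_{k\ne j}(y^k-c^{j,k}(t))$, where $c^{j,k}$ is the price of
passing from mode $j$ to mode $k$, and $U^j$ caps the profit in mode $j$.

Without the barrier $U$, such systems were solved for a Brownian filtration
by Hamad\`ene and Zhang \cite{HZ} and by Hu and Tang \cite{HT}, and for a
general filtration and $L^1$ data by Klimsiak \cite{K2}. The barrier was
added by Tang, Zhong and Koo \cite{TZK} in a Brownian, Lipschitz, $L^2$
framework; see also Xu \cite{Xu}. Topolewski \cite{Top} proved existence
for a general filtration under the conditions (A1)--(A7) and (M) recalled in
Section \ref{sec3}. In brief, $\xi$ and the variation of $V$ are integrable,
$f$ is continuous and quasi-monotone, $H$ is continuous and increasing,
there is a suitably integrable subsolution, and a difference of
supermartingales of class D lies between $H(U)$ and $U$.

The proof in \cite{Top} is the only one we know in this generality. It
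iterates scalar equations with two barriers, whose theory is taken from
\cite{K1}, and controls the iterates by a double penalization. It then
passes to the limit by a monotone limit theorem from \cite{K2}, and recovers
the minimality condition for $K$ from a Snell envelope representation.

We prove the same theorem without these ingredients. We take the infimum $Y$
of a family of supersolutions and show that it solves \eqref{eq.sys}. The
main tool is Lemma \ref{lm.bump}, which builds a small perturbation out of a
single conditional expectation. If $Y^j$ were pushed down away from $U^j$,
adding the perturbation would give a larger lower bound for the family. If
$Y^j$ were pushed up away from $H^j(Y)$, subtracting it would give a smaller
supersolution. There are no approximating equations, so no convergence of
martingales or of reflecting processes has to be proved.

The scheme is Perron's method, in the form familiar from viscosity
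solutions; see Ishii \cite{Ish} and, for monotone systems, Ishii and Koike
\cite{IK}. Bayraktar and S\^{\i}rbu \cite{BS} gave a stochastic version for
Dynkin games of diffusions, and our notion of supersolution is a
non-Markovian analogue of theirs. Smallest supersolutions of scalar BSDEs
go back to Peng \cite{Peng} and Peng and Xu \cite{PX}. Their construction as
regularized essential infima appears in \cite{DHK,HKM}, and \cite{BFO} is a
recent use of minimal supersolutions for reflected equations. From
\cite{Top} we keep one idea: to dominate $Y$ and $dA$ by means of an
auxiliary process reflected at $U$ only.

Section \ref{sec2} contains three lemmas on real semimartingales. The
hypotheses, the theorem and its proof are in Section \ref{sec3}.

\medskip
{\bf Notation.} The filtration $\{\F_t\}_{t\in[0,T]}$ on $(\Omega,\F,P)$ is
complete and right-continuous. Unless we say otherwise, processes are adapted
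and \cadlag, and are compared up to indistinguishability. Vectors are ordered
coordinatewise, and $e_1,\dots,e_d$ is the standard basis of $\R^d$. We write
$Z_-$ for the process of left limits of $Z$ on $(0,T]$, and $Z^\tau$ for $Z$
stopped at $\tau$. A process $Z$ is of class D if its values at stopping
times are uniformly integrable. Localization is always along a \emph{chain},
that is, an increasing sequence of stopping times $\tau_k$ such that a.s.\
$\tau_k=T$ for large $k$. We put $Q=(\mathbb{Q}\cap[0,T])\cup\{T\}$.

A \emph{predictable measure} is a random signed measure $\nu=dB$ on $(0,T]$,
where $B$ is predictable, has finite variation and $B_0=0$. It is
\emph{integrable} if $E|\nu|((0,T])<\infty$. For a predictable set $J$,
``$\nu\le\nu'$ on $J$'' means that $\ind{J}\nu\le\ind{J}\nu'$ a.s.

\section{One-dimensional semimartingales}
\label{sec2}

A special semimartingale has a unique decomposition $Z=Z_0+M-B$, where $M$ is
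a local martingale, $B$ is predictable of finite variation and $M_0=B_0=0$.
We set
\[
\Lambda Z=dB.
\]
The map $\Lambda$ is linear, and $\Lambda(\int h\,dZ)=h\,\Lambda Z$ for
bounded predictable $h$. Let $\Sd$ be the space of real semimartingales of
class D. We use the following classical facts.
\begin{itemize}
\item[(F1)] (See \cite[Chapter I, \S\S3--4]{JS}.) The Jordan parts $\nu^\pm$
of a predictable measure $\nu$ are predictable, and $\ind{(0,\tau_k]}\nu$ is
integrable along some chain. An increasing special semimartingale $Z$ has
$\Lambda Z\le0$. Every $Z\in\Sd$ is special, and it is a supermartingale if
and only if $\Lambda Z\ge0$. In that case $\Lambda Z$ is integrable
(Doob--Meyer).
\item[(F2)] (Tanaka's formula, \cite[Theorem IV.66]{Pr}.) If $Z$ is a
semimartingale, then the process $Z^+-\int_0^\cdot\ind{\{Z_{r-}>0\}}\,dZ_r$
is increasing.
\item[(F3)] (Regularization, \cite[Proposition 1.3.14]{KS}.) Let $S$ be a
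supermartingale with no assumed path regularity. Almost surely, the right
limits $S_{t+}$ along $Q$ exist for all $t<T$. Together with $S_{T+}=S_T$
they form a \cadlag\ supermartingale $S_+$.
\end{itemize}
By (F1) and (F2), for $Z\in\Sd$ we have $Z^+\in\Sd$ and
\begin{equation}\label{eq.tan}
\Lambda(Z^+)\le\ind{\{Z_->0\}}\Lambda Z.
\end{equation}
The first lemma records two standard consequences. The second of them is the
usual comparison argument, as in \cite[Proposition 2.1]{K1}.

\begin{lm}\label{lm.comp}
Let $Z,Z'\in\Sd$.
\begin{itemize}
\item[\rm(i)] If $Z\le Z'$, then $\Lambda Z\ge\Lambda Z'$ on $\{Z_-=Z'_-\}$.
\item[\rm(ii)] If $Z_T\le Z'_T$, and $\Lambda Z\le\Lambda Z'$ on
$\{Z_->Z'_-\}$, then $Z\le Z'$.
\end{itemize}
\end{lm}
\begin{proof}
For (i), apply \eqref{eq.tan} to $Z'-Z=(Z'-Z)^+$. In (ii), \eqref{eq.tan}
shows that $(Z-Z')^+$ is a submartingale. It is nonnegative and vanishes at
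$T$, so it is zero.
\end{proof}

The next lemma is a local form of the fact that an infimum of
supermartingales is a supermartingale. A \emph{minorant} of a family of
processes is an adapted \cadlag\ process lying below each of its members.

\begin{lm}\label{lm.inf}
Let $\Zs\subset\Sd$ be a nonempty family with a minorant of class {\rm D},
and let $\nu$ be a predictable measure such that $\Lambda Z\ge\nu$ for all
$Z\in\Zs$. Then $\Zs$ has a greatest minorant $Y$. Moreover, $Y\in\Sd$ and
$\Lambda Y\ge\nu$.
\end{lm}
\begin{proof}
Choose a sequence $Z^n\in\Zs$ whose pointwise infimum $I=\inf_nZ^n$, which
need not be \cadlag, satisfies $I_q=\essinf_{Z\in\Zs}Z_q$ for all $q\in Q$.
Write $\nu=dB$ and take a chain $\{\tau_k\}$ for $\nu$ as in (F1). Each
$(Z^n+B)^{\tau_k}$ is a supermartingale. Their infimum $S^k=(I+B)^{\tau_k}$
is integrable, hence a supermartingale as well. By (F3) and the chain
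property, the right limits of $I$ along $Q$ define an adapted \cadlag\
process $Y$ with $Y_T=I_T$.

By right-continuity, $Y$ lies below every $Z\in\Zs$ and above every minorant
of $\Zs$. Thus $Y$ is the greatest minorant, it is of class D, and $Y\le I$.
Finally,
\[
(Y+B)^{\tau_k}=S^k_+-(I_{\tau_k}-Y_{\tau_k})\ind{[\tau_k,T]}
\]
is a supermartingale minus an integrable increasing process. So $Y+B$ is a
local supermartingale, which gives $Y\in\Sd$ and $\Lambda Y\ge\nu$.
\end{proof}

All minimality conditions will be obtained from the following lemma.

\begin{lm}\label{lm.bump}
Let $G\ge0$ be an adapted \cadlag\ process and $\nu$ a predictable measure.
If the inequality $\nu\le0$ on $\{G_->0\}$ fails, then there is a nonzero
$Z\in\Sd$ such that
\[
0\le Z\le G,\qquad \Lambda Z\le\ind{\{Z_->0\}}\,\nu.
\]
\end{lm}
\begin{proof}
Take a chain $\{\tau_k\}$ for $\nu$ as in (F1). The set $\{G_->0\}$ is
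covered by the countably many, possibly empty, stochastic intervals
\[
J=(q,\rho],\qquad \rho=\inf\{r\ge q:G_r<1/k\}\wedge\tau_k,
\qquad q\in Q,\ k\in\N.
\]
Fix one of them with $P(\nu^+(J)>0)>0$ and put
\[
R_r=\min\big\{1/k,\ \nu^+(J\cap(0,r])\big\}-\nu^-(J\cap(0,r]).
\]
The process $R$ is predictable and has integrable variation. It vanishes on
$[0,q]$, is constant from $\rho$ on, and satisfies $dR\le\ind{J}\nu$. Its two
terms define mutually singular measures, the first of which is nonzero with
positive probability. Since $\Lambda R=-dR$, (F1) shows that $R$ is not a
supermartingale. Hence $P(E(R_t|\F_s)>R_s)>0$ for some $s<t$, and we may take
$s\ge q$ because $R=0$ on $[0,q]$. Define
\[
W_r=E(R_t|\F_r)-R_{r\wedge t},\qquad Z=W^+\ind{[q,T]}.
\]
Then $P(Z_s>0)>0$. No increment of $R$ exceeds $1/k$, so $W\le1/k$. Since
$R_t=R_{t\wedge\rho}$, we have $W=0$ on $[t\wedge\rho,T]$. As $G\ge1/k$ on
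$[q,\rho)$, it follows that $0\le Z\le G$ and
\[
\{Z_->0\}=\{W_->0\}\cap(q,T]\subset J\cap(0,t].
\]
The process $Z$ is the sum of $\int_0^\cdot\ind{(q,T]}\,dW^+$ and the bounded
increasing process $W_q^+\ind{[q,T]}$. Using \eqref{eq.tan} and
$\Lambda W=\ind{(0,t]}\,dR$, we get
\[
\Lambda Z\le\ind{(q,T]}\Lambda(W^+)\le\ind{\{Z_->0\}}\Lambda W
=\ind{\{Z_->0\}}\,dR\le\ind{\{Z_->0\}}\,\nu.\qedhere
\]
\end{proof}

\section{Systems of BSDEs with oblique reflection}
\label{sec3}

Let $\xi$ be an $\F_T$-measurable random vector, let $U,V$ be $\R^d$-valued
processes, and let $f,H:\Omega\times[0,T]\times\R^d\to\R^d$ be measurable
maps which are progressively measurable for each fixed $y\in\R^d$. As in
\cite{Top}, it is a standing assumption that
\[
H_T(\xi)\le\xi\le U_T.
\]
We write $H(Y)$ for the process $H_t(Y_t)$, and $f^j(t,y;c)$ for the value of
$f^j(t,\cdot)$ at the vector obtained from $y$ by changing its $j$-th
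coordinate to $c$.

\begin{defin}
A solution of $\ors(\xi,f+dV,H,U)$ is a quadruple $(Y,M,K,A)$ of
$\R^d$-valued processes satisfying \eqref{eq.sys}, in which $Y$ is of class
D, $M$ is a local martingale, $K$ and $A$ are predictable and increasing, and
$M_0=K_0=A_0=0$. Putting $K=0$ and deleting the constraint $H(Y)\le Y$ gives
the definition of a solution $(Y,M,A)$ of $\urs(\xi,f+dV,U)$.
\end{defin}

These are the hypotheses of \cite{Top}, with the same labels. Each is
required for all $j$.
\begin{itemize}
\item[(A1)] $E|\xi^j|<\infty$, $V^j_0=0$ and $V^j$ has integrable variation.
\item[(A2)] $f^j(t,y)$ is nonincreasing in $y^j$.
\item[(A3)] $f^j(t,y)$ is nondecreasing in $y^i$ for each $i\ne j$.
\item[(A4)] $f^j(t,y)$ is continuous in $y$.
\item[(A5)] $\int_0^T|f^j(r,y)|\,dr<\infty$ a.s.\ for each $y\in\R^d$.
\item[(A6)] For some $\underline\xi,\underline V$ satisfying (A1), with
$\underline\xi\le\xi$ and $d\underline V\le dV$, the equation
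$\urs(\underline\xi,f+d\underline V,U)$ has a solution
$(\uY,\underline M,\underline A)$ such that
\[
E\int_0^T\big(|f^j(r,U_r;\uY^j_r)|+|f^j(r,\uY_r)|\big)\,dr<\infty.
\]
\item[(A7)] $H_t(y)$ is continuous in $(t,y)$ and nondecreasing in $y$.
\item[(M)] $H(U)\le X\le U$ for some process $X$ whose coordinates are
differences of supermartingales of class D.
\end{itemize}

For an $\R^d$-valued process $Y$ put
\[
F^j(Y)=f^j(r,Y_r)\,dr-\Lambda V^j.
\]
By (A2) and (A3), the maximum of $|f^j(r,\cdot)|$ on a cube $[-n,n]^d$ is
attained at a vertex, so by (A5) it is a.s.\ integrable in $r$. Since
\cadlag\ paths are bounded, $F^j(Y)$ is a predictable measure. By (A4) and
dominated convergence, a.s.
\begin{equation}\label{eq.cont}
F^j(Y+ce_j)\to F^j(Y)\quad\text{in total variation as }c\to0.
\end{equation}
A \cadlag\ path has countably many jumps, so (A2) and (A3) also show that
\begin{equation}\label{eq.mon}
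\text{if } Y^i\le W^i\text{ for all }i\ne j,\quad\text{then}\quad
F^j(Y)\le F^j(W)\ \text{ on }\{Y^j_-\ge W^j_-\}.
\end{equation}

\begin{tw}[Topolewski \cite{Top}]\label{tw.main}
Under {\rm(A1)--(A7)} and {\rm(M)}, the system $\ors(\xi,f+dV,H,U)$ has a
solution.
\end{tw}

\begin{proof}
It is enough to find $Y\in\Sd^d$ with $Y_T=\xi$ and $H(Y)\le Y\le U$ such
that, for all $j$,
\begin{align}
\Lambda Y^j&\ge F^j(Y)\quad\text{on }\{Y^j_-<U^j_-\},\label{eq.super}\\
\Lambda Y^j&\le F^j(Y)\quad\text{on }\{Y^j_->H^j(Y)_-\}.\label{eq.sub}
\end{align}
Indeed, let $dK^j$ and $dA^j$ be the positive and negative parts of
$\Lambda Y^j-F^j(Y)$, and let $M^j$ be the local martingale part of
$Y^j+V^j$. Then $\Lambda(Y^j+V^j)=f^j(r,Y_r)\,dr+dK^j-dA^j$, which is the
first line of \eqref{eq.sys}. The last line follows from \eqref{eq.super}
and \eqref{eq.sub}.

We may assume that $\uY_T=X_T=U_T=\xi$. To see this, give the three processes
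the value $\xi$ at the single time $T$. A solution for the new $U$ is a
solution for the old one. We still have $\uY\le U$, and (M) still holds
because $H_T(\xi)\le\xi$. Before the change,
$\Lambda\uY^j=f^j(r,\uY_r)\,dr-\Lambda\underline V^j-d\underline A^j$. The
change adds an integrable increasing process to $\uY^j$, and
$V^j-\underline V^j$ is increasing. Therefore $\uY^j\in\Sd$ and
\begin{equation}\label{eq.low}
\Lambda\uY^j\le F^j(\uY).
\end{equation}
The equation for $\uY$ will not be used again. Note that every process
between $\uY$ and $U$ now has terminal value $\xi$.

Define predictable measures
\[
\beta^j=f^j(r,\uY_r;U^j_r)\,dr-\Lambda V^j,\qquad
\gamma^j=|f^j(r,U_r;\uY^j_r)|\,dr+|\Lambda V^j|+|\Lambda X^j|.
\]
By (A1), (A6), (M) and (F1), $\gamma^j$ is integrable. By \eqref{eq.mon},
\begin{equation}\label{eq.bd}
\beta^j\le F^j(W)\le\gamma^j\qquad\text{whenever }\uY\le W\le U.
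\end{equation}

{\bf Step 1.} \emph{An upper bound.} Put $\Gamma^j_t=\gamma^j((0,t])$ and
\[
\Ds^j=\{S\in\Sd:\ S\le U^j,\ \Lambda S\le\gamma^j\}.
\]
This family contains $X^j$, and by \eqref{eq.low} and \eqref{eq.bd} it
contains $\uY^j$. For $S\in\Ds^j$ the process $S+\Gamma^j$ is a
submartingale, so $S_t\le E(\xi^j+\Gamma^j_T|\F_t)$. By Lemma \ref{lm.inf}
applied to $-\Ds^j$, the family $\Ds^j$ has a least majorant $\oY^j\in\Sd$,
and $\Lambda\oY^j\le\gamma^j$. Since $U^j$ is a majorant, $\oY^j$ is the
greatest element of $\Ds^j$. In particular,
\begin{equation}\label{eq.order}
\uY\le\oY\le U,\qquad H(\oY)\le H(U)\le X\le\oY.
\end{equation}
The measure $\alpha^j=\gamma^j-\Lambda\oY^j$ is nonnegative, and
\begin{equation}\label{eq.flat}
\alpha^j=0\quad\text{on }\{\oY^j_-<U^j_-\}.
\end{equation}
For otherwise Lemma \ref{lm.bump}, with $G=U^j-\oY^j$ and $\nu=\alpha^j$,
would give a nonzero $Z\ge0$ with $\oY^j+Z\in\Ds^j$.

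{\bf Step 2.} \emph{The infimum of the supersolutions.} Let $\Cs$ be the
family of all $W\in\Sd^d$ such that $\uY\le W\le\oY$, $H(W)\le W$ and
\[
\Lambda W^j\ge F^j(W)\quad\text{on }\{W^j_-<U^j_-\},\qquad j=1,\dots,d.
\]
By \eqref{eq.bd}--\eqref{eq.flat}, $\oY\in\Cs$. Let $W\in\Cs$. On
$\{W^j_-=U^j_-\}$ we have $W^j_-=\oY^j_-$, so Lemma \ref{lm.comp}(i) gives
$\Lambda W^j\ge\Lambda\oY^j=\gamma^j-\alpha^j$ there. With \eqref{eq.bd},
this yields a bound of Lewy--Stampacchia type on all of $(0,T]$:
\begin{equation}\label{eq.ls}
\Lambda W^j\ge F^j(W)-\alpha^j\ge\beta^j-\alpha^j.
\end{equation}
The right-hand side does not depend on $W$. By Lemma \ref{lm.inf}, the family
$\{W^j:W\in\Cs\}$ has a greatest minorant $Y^j\in\Sd$. The process
$Y=(Y^1,\dots,Y^d)$ satisfies $\uY\le Y\le\oY\le U$, and so $Y_T=\xi$. For
every $W\in\Cs$ we have $H(Y)\le H(W)\le W$. Since $H(Y)$ is \cadlag, this
implies $H(Y)\le Y$.

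{\bf Step 3.} \emph{Proof of \eqref{eq.super}.} Fix $j$ and $\delta>0$, and
set
\[
G=\delta\wedge(U^j-Y^j),\qquad \nu=F^j(Y+\delta e_j)-\Lambda Y^j.
\]
Suppose that $\nu\le0$ on $\{G_->0\}$ fails, and take $Z$ from Lemma
\ref{lm.bump}. Let $W\in\Cs$. Since $Y\le W$ and $Z\le G$, on the set
$\{Y^j_-+Z_->W^j_-\}$ we have
\[
Z_->0,\qquad W^j_-<Y^j_-+\delta,\qquad W^j_-<U^j_-.
\]
These allow us to use, in turn, Lemma \ref{lm.bump}, \eqref{eq.mon} and the
definition of $\Cs$. Thus on that set
\[
\Lambda(Y^j+Z)\le F^j(Y+\delta e_j)\le F^j(W)\le\Lambda W^j.
\]
Also $Y^j_T+Z_T\le U^j_T=W^j_T$, so $Y^j+Z\le W^j$ by Lemma
\ref{lm.comp}(ii). As $W\in\Cs$ was arbitrary, this contradicts the fact that
$Y^j$ is the greatest minorant. Hence $\Lambda Y^j\ge F^j(Y+\delta e_j)$ on
$\{G_->0\}=\{Y^j_-<U^j_-\}$. Letting $\delta=1/n\to0$ and using
\eqref{eq.cont}, we obtain \eqref{eq.super}. In other words, $Y\in\Cs$.

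{\bf Step 4.} \emph{Proof of \eqref{eq.sub}.} Fix $j$ and $\delta>0$, and now
set
\[
G=\delta\wedge\big(Y^j-H^j(Y)\big)\wedge\big(Y^j-\uY^j\big),\qquad
\nu=\Lambda Y^j-F^j(Y-\delta e_j).
\]
Suppose that $\nu\le0$ on $\{G_->0\}$ fails, take $Z$ from Lemma
\ref{lm.bump}, and put $W=Y-Ze_j$. We check that $W\in\Cs$. Since
$0\le Z\le G$, we have $\uY\le W\le\oY$ and $H(W)\le H(Y)\le W$. For $i\ne j$
we have $W^i=Y^i$ and, by \eqref{eq.mon}, $F^i(W)\le F^i(Y)$. So the
inequality required of $\Lambda W^i$ follows from \eqref{eq.super}. For the
$j$-th coordinate, Lemma \ref{lm.bump}, \eqref{eq.mon} and \eqref{eq.super}
give
\begin{align*}
\Lambda W^j&\ge\Lambda Y^j-\nu=F^j(Y-\delta e_j)\ge F^j(W)
&&\text{on }\{Z_->0\},\\
\Lambda W^j&\ge\Lambda Y^j\ge F^j(Y)\ge F^j(W)
&&\text{on }\{Z_-=0,\ W^j_-<U^j_-\}.
\end{align*}
Thus $W\in\Cs$. Then $Y\le W$, which is impossible because $Z$ is nonzero.
Hence $\nu\le0$ on $\{G_->0\}$, a set which does not depend on $\delta$.
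Letting $\delta=1/n\to0$ and using \eqref{eq.cont}, we get
\[
\Lambda Y^j\le F^j(Y)\quad\text{on }\{Y^j_->H^j(Y)_-\}\cap\{Y^j_->\uY^j_-\}.
\]
On the remaining set $\{Y^j_-=\uY^j_-\}$, Lemma \ref{lm.comp}(i),
\eqref{eq.low} and \eqref{eq.mon} give
$\Lambda Y^j\le\Lambda\uY^j\le F^j(\uY)\le F^j(Y)$. This proves
\eqref{eq.sub}, and with it the theorem.
\end{proof}

\begin{rem}
The solution just constructed satisfies $EA^j_T<\infty$. Indeed,
\eqref{eq.ls} with $W=Y$ gives $dA^j\le\alpha^j$, and
$\alpha^j=-\Lambda(\oY^j+\Gamma^j)$ is integrable by (F1).
\end{rem}

\begin{rem}
It is also the least solution lying above $\uY$. Let $(W,M',K',A')$ be a
solution with $W\ge\uY$. On $\{W^j_->\oY^j_-\}$ we have $\oY^j_-<U^j_-$ and,
by \eqref{eq.order}, $W^j_->H^j(U)_-\ge H^j(W)_-$. So $\alpha^j$ and $dK'^j$
vanish on this set, and there
$\Lambda W^j\le F^j(W)\le\gamma^j=\Lambda\oY^j$. By Lemma \ref{lm.comp}(ii),
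$W\le\oY$. Therefore $W\in\Cs$ and $Y\le W$.
\end{rem}

\begin{rem}
The continuity in (A7) served only to make $H(W)$ an adapted \cadlag\ process
whenever $W$ is one. So under (A1)--(A6), (M) and the standing assumption,
the theorem also holds for $H^j_t(y)=\max_{k\ne j}(y^k-c^{j,k}(t))$ with
adapted switching costs that are only \cadlag.
\end{rem}

\end{document}
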